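# The Minimax Identical One-Bit Quantizer in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors observe a bounded parameter in Gaussian noise of variance $\sigma^2$, and each sends one bit formed by a common, possibly randomized, rule. We determine the high-SNR form of the rules that minimize the worst-case Cramér–Rao bound (CRB), assuming neither symmetry nor regularity. Every such rule is deterministic and has $(81/(8\pi^2))^{1/3}\sigma^{-4/3}(1+o(1))$ thresholds. It is a pulse-width modulation of the noiseless Sine Quantizer, with a frequency proportional to the cube root of the distance from the end of the parameter range. The minimax CRB is $(4/\pi^2)(1+\kappa\sigma)^2+O(\sigma^3\log^8(1/\sigma))$ for an absolute constant $\kappa$. For Laplacian noise we solve the problem exactly at every SNR, and there randomization is necessary.

**Index Terms:** Minimax CRB, distributed estimation, one-bit quantization, pulse-width modulation.

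## I. Introduction

A fusion center is to estimate $\theta\in[-1,1]$ with the help of $N$ sensors, which observe
$$X_n=\theta+\sigma Z_n,\qquad 1\le n\le N. \tag{1}$$
The $Z_n$ are i.i.d. with unit variance, and are Gaussian unless stated otherwise.

### A. Identical one-bit quantizers

Each sensor delivers one bit $Y_n$ over a reliable link. A quantizer is any measurable function $\gamma(x)=P(Y_n=1\mid X_n=x)$ with values in $[0,1]$. All sensors use the same $\gamma$ and randomize independently.

### B. Performance metric

With $g(\theta)=P(Y_n=1\mid\theta)$, the bound for one sensor is
$$\mathrm{CRB}(\theta,\gamma)=\frac{g(\theta)(1-g(\theta))}{g'(\theta)^2}. \tag{2}$$
The performance limit is
$$\phi(\sigma)=\inf_\gamma\ \sup_{|\theta|<1}\mathrm{CRB}(\theta,\gamma). \tag{3}$$
A minimizer is called *minimax*. A finite supremum forces $g'$ to keep one sign, and we label the bits so that $g'>0$.

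### C. Previous work

Threshold and dithered quantizers were analyzed in [3]–[5]. Chen and Varshney [2] solved (3) without noise. The value is $4/\pi^2$, attained by the Sine Quantizer $\gamma_0(x)=\frac12(1+\sin\frac{\pi x}{2})$, $|x|\le1$.

Kar, Chen and Varshney [1] proved that a single threshold is best among antisymmetric rules when $\sigma\ge1$. They also showed that the worst-case CRB of $\gamma_0$ is at least $4/\pi-o(1)$ as $\sigma\to0$. Their numerical designs are randomized, with oscillations that multiply as the noise decreases. They left the noisy performance limit open. Later work treats Bayesian criteria [6] and rules that vary between sensors [7], [8].

The closest mathematical work concerns the amplitude-constrained Gaussian channel. Smith [9] used analyticity to show that its optimal input is discrete. Abbott and Machta [10] predicted order $A^{4/3}$ mass points at amplitude $A$. A lower bound of this order was proved in [11], and exact asymptotics by Li [12] and by Fan, Zou, Gao and Wang [13]. Two ideas used below appear in [12]: a half-period phase shift along heat flow, and summation in steps proportional to the local frequency. Supporting slopes and an expansion governed by one boundary constant appear in [13].

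That problem is concave, with a unique symmetric solution, and both proofs first order the gaps between its mass points. Problem (3) is not convex, and it couples two unknown configurations, the thresholds and the least favorable parameter values. We use no result of [9]–[13]. Our main tool is a pair of analytic functions in which the optimality conditions cancel all poles. It draws on the exponential transform of the Markov moment problem [14] and resembles the discrete loop equations of [15].

## II. Main Results

**Definition 1.** A quantizer is *deterministic with $K$ thresholds* if it agrees almost everywhere with a $\{0,1\}$-valued step function having $K$ jumps. Its *pulses* and *gaps* are the maximal intervals on which it equals $1$ and $0$, respectively.

**Definition 2.** A parameter value is *least favorable* if it maximizes $\mathrm{CRB}(\cdot,\gamma)$ on $[-1,1]$.

**Lemma 1** *(Randomization is never optimal).* For every $\sigma>0$ a minimax quantizer exists. Each one is deterministic, with finitely many thresholds and finitely many least favorable values.

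The proof is in Appendix A. The main theorem describes these thresholds.

**Theorem 1** *(Shape of the minimax quantizer).* Choose any minimax quantizer for each $\sigma$, and let $\sigma\to0$.

(a) Its number of thresholds satisfies
$$K\sim\Big(\frac{81}{8\pi^2}\Big)^{1/3}\sigma^{-4/3}.$$

Now let $x=x(\sigma)$ satisfy $(1-|x|)/\sigma\to\infty$, and put $\omega=(3\pi(1-|x|)/\sigma)^{1/3}$.

(b) If $x$ stays away from $0$, the pulse and the gap nearest to $x$ have lengths asymptotic to
$$\frac{2\pi\sigma}{\omega}\,\gamma_0(x)\qquad\text{and}\qquad\frac{2\pi\sigma}{\omega}\,(1-\gamma_0(x)).$$
The spacing of the least favorable values there is asymptotic to $2\pi\sigma/\omega$.

(c) We have $0\le 1-\mathrm{CRB}(x,\gamma)/\phi(\sigma)\le e^{-(1/2+o(1))\omega^2}$.

The proof occupies Appendices B–F. Part (c) confines almost all of the loss caused by noise to the two ends of the range. This leads to the performance limit.

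**Theorem 2** *(High-SNR performance limit).* There is a constant $\kappa\in[1,4]$ such that
$$\phi(\sigma)=\frac4{\pi^2}(1+\kappa\sigma)^2+O\big(\sigma^3\log^8(1/\sigma)\big).$$
The same expansion holds if (3) is restricted to antisymmetric rules, $\gamma(x)+\gamma(-x)=1$.

**Proposition 1** *(Laplacian noise).* Let the noise be Laplacian, put $s=\sigma/\sqrt2$, and let $c>0$ solve $c+2\arctan(sc)=\pi/2$. Then $\phi(\sigma)=c^{-2}$ for every $\sigma>0$. It is attained by the rule that is $0$ for $x<-1$, is $1$ for $x>1$, and satisfies
$$\gamma(x)=\tfrac12+\tfrac12(1+s^2c^2)\sin cx,\qquad |x|\le1.$$
Every minimax rule has this form almost everywhere on $[-1,1]$.

These two results are proved in Appendices G and H.

## III. The Minimax Quantizer as an Optimization Problem

*Normalization:* Measure lengths in units of $\sigma$, so that $|\theta|\le A=1/\sigma$. Let $f_t$ be the centered Gaussian density of variance $t$, and let $f=f_1$. Write $g=\gamma*f=\sin^2(\psi/2)$ with $0<\psi<\pi$. The Fisher information is $\psi'^2$, so
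$$\phi(\sigma)=(Ac)^{-2},\qquad c=\sup_\gamma\min_{[-A,A]}\psi'. \tag{4}$$
For a minimax quantizer define
$$E=g'-c\sqrt{g(1-g)}=\tfrac12(\psi'-c)\sin\psi,\quad b=c\cot\psi,\quad v=g''+c^2(g-\tfrac12)=E'+bE. \tag{5}$$

*Optimality conditions:* Appendix A produces a positive measure $\mu=\sum_{l=1}^k\mu_l\delta_{\theta_l}$ on $[-A,A]$ such that, with
$$D(x)=\sum_l\mu_l\big(x-\theta_l-b(\theta_l)\big)f(x-\theta_l)=-(\mu'+b\mu)*f(x), \tag{6}$$
we have
$$E\ge0\text{ on }[-A,A],\qquad E(\theta_l)=0,\qquad \gamma=\mathbf 1\{D>0\}. \tag{7}$$
We call $\theta_1<\dots<\theta_k$ the *atoms*, and put $M=\mu*f$ and $d(x)=A-|x|$.

*Origin of the exponent:* The following is motivation only. Smoothing a pulse train of local frequency $\omega$ leaves a ripple of size about $e^{-\omega^2/2}$, displaced in phase by $\omega^2\omega'/2$. Conditions (7) contain two smoothings, from $\gamma$ to $E$ and from $\mu$ to $D$. They are consistent only if the total displacement is an odd multiple of $\pi$. The smallest choice gives $\omega^3=3\pi d$.

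## IV. Illustrative Examples

*Number of thresholds:* The constant in Theorem 1(a) is about $1.009$. For $\sigma=0.2$, $0.05$ and $0.01$, the leading term is about $9$, $55$ and $468$. These are values of the asymptotic formula, not exact counts.

*Comparison with the Sine Quantizer:* The local duty cycle of a minimax rule tends to $\gamma_0$. Yet by Theorem 2 and [1], the rule $\gamma_0$ itself needs asymptotically at least $\pi$ times as many sensors to reach the same worst-case CRB.

*Laplacian noise:* Proposition 1 gives $\phi=(4/\pi^2)(1+\sqrt2\sigma)^2+O(\sigma^3)$. The two noise laws thus have limits of the same form, attained by very different rules.

## V. Conclusion

At high SNR, the minimax identical quantizer in Gaussian noise is a deterministic pulse train with explicit duty cycle, frequency and threshold count. Its excess CRB over the noiseless limit is linear in $\sigma$ to first order. We have not evaluated $\kappa$, nor shown that the exact minimizer is unique or antisymmetric.

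## Appendix A: Proof of Lemma 1

A single threshold shows that $c>0$. Take a weak-* limit of a maximizing sequence in (4). The functions $g$ and $g'$ converge locally uniformly. The limit is nonconstant, because $\psi(A)-\psi(-A)$ stays bounded away from zero. Hence $0<g<1$, and the supremum is attained.

For any maximizer, $\psi'-c$ is real analytic. It is not identically zero, since $\psi$ is bounded on $\mathbb R$. So $E$ has finitely many zeros $\theta_l$ in $[-A,A]$.

Moving from $\gamma$ toward another quantizer $\tilde\gamma$ changes $E$ at the rate $h'-bh$, where $h=(\tilde\gamma-\gamma)*f$. This rate cannot be positive at every $\theta_l$, or a small step would increase the minimum in (4). Separate the convex set of these rate vectors from the open positive orthant. This gives weights $\mu_l\ge0$, not all zero, with $\int(\tilde\gamma-\gamma)D\le0$ for every $\tilde\gamma$. Discard the zero weights.

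The function $D/f$ is an exponential polynomial with $k$ exponents and linear coefficients, so it has at most $2k-1$ real zeros. Therefore $\gamma=\mathbf 1\{D>0\}$ almost everywhere. ∎

## Appendix B: Preliminary Estimates

From now on $A$ is large and $z=x+iy$. Constants $C$ do not depend on $A$ or on the chosen minimizer. The reflection $\gamma(x)\mapsto1-\gamma(-x)$ preserves the problem, so local statements need proof only for $x\le0$. For a nonzero positive measure $\nu$,
$$|\nu*f(z)|\le e^{y^2/2}\,\nu*f(x),\qquad(\log\nu*f)''\ge-1. \tag{8}$$

*1) Bounds on $c$.* We claim that
$$A+1\le\pi/(2c)\le A+4. \tag{9}$$
Put $c_1=\pi/(2A+8)$ and $\gamma_1=\frac12(1+e^{c_1^2/2}\sin c_1x)$, so that $\gamma_1*f=\frac12(1+\sin c_1x)$. Consider the quantizer equal to $\gamma_1$ on $[-A,A]$, to $0$ on the left, and to $1$ on the right. It differs from $\gamma_1$ by an odd function $\nu$, and
$$(\nu*f)'(\theta)=\int_A^\infty\nu(x)\big[(x-\theta)f(x-\theta)+(x+\theta)f(x+\theta)\big]dx.$$
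For $|\theta|\le A$ the bracket is nonnegative, and it decreases for $x\ge A+1$. At signed distance $u\in[-3,3]$ from a maximum of $\gamma_1$, we have $\nu=\frac14c_1^2(u^2-1+o(1))$. Elsewhere on $x>A$ we have $\nu\ge0$. Each negative part is therefore outweighed by the positive part on $-3\le u\le-1$ preceding it. So $\nu*f$ is odd and nondecreasing on $[-A,A]$. Adding it increases both $g'$ and $|g-\frac12|$, which proves $c\ge c_1$.

For a minimax rule it follows that $\psi(-A+1)\le9c$. Put $p=(\log g)'(-A)\ge c\cot(\psi(-A)/2)$. By (8),
$$\psi(-A+1)\ge2\sqrt{g(-A)}\,e^{p/2-1/4}\ge(1-o(1))\,c\,(2/p)\,e^{p/2-1/4}\ge2c.$$
The same holds at the right end, which gives (9). The display also shows that $p\le C$. Consequently, on $[-A,A]$,
$$0\le\psi-c(x+A)\le8c,\qquad\sin\psi\asymp c(1+d),\qquad|b|\le C/(1+d). \tag{10}$$

*2) The interior.* Let $x\le0$ and $d(x)\to\infty$. By (8), (10) and Vitali's theorem, $g(x+\cdot)/g(x)\to1$ locally uniformly in $\mathbb C$. Thus $v/g\to0$. Convergence of moment generating functions also shows that $\gamma(x+\cdot)/g(x)$ tends vaguely to Lebesgue measure. This density takes only the values $0$ and $1/g(x)\ge2-o(1)$. So there are thresholds within $o(1)$ of $x$ on both sides.

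Put $\hat b=((b\mu)*f)/M$. Then $D/M=-(\log M)'-\hat b$, and $D$ vanishes at thresholds. Since $(\log M)'+x$ is nondecreasing, $(\log M)'$ is bounded for large $d$. Hence, under the probability measure $f(x-\theta)\mu(d\theta)/M(x)$, the mean of $e^{|\theta-x|}$ is bounded. In particular, an atom lies within distance $C$ of $x$. Using (10) and the monotonicity once more gives
$$|\hat b|\le C/d,\qquad D/M\to0\quad(d\to\infty). \tag{11}$$
Fix a large $d_*$ beyond which these bounds hold.

*3) The ends.* Cauchy's estimate and (8) give
$$|v(z)|\le C(1+|y|)^2e^{y^2/2}\max_{|u-x|\le1}(g(u)+c^2),\qquad|D(z)|\le C(1+|y|)e^{y^2/2}\max_{|u-x|\le1}M(u). \tag{12}$$
Place the left end at $0$. For $x\le-C$ we have $D\le-M$ and $\gamma=0$. Comparing Gaussian kernels gives $g(x)\le Cc^2(1+|x|)^2$ for all $x$, and $M(x)\le CM(d_*)e^{-x^2/2}$ for $x\le d_*$.

Thus the functions $D/M(d_*)$ form a normal family as $A\to\infty$. No limit vanishes identically, because the moment bound above makes $M(-C)/M(d_*)$ bounded below. In particular, the number of thresholds with $d\le X$ is bounded for each fixed $X$.

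*4) Effective frequency.* For $d(x)\ge d_*$, let $\Omega(x)\in[2,\infty]$ be the largest number satisfying
$$|v|\le\Omega^2e^{-\Omega^2/2}g(1-g),\qquad|D|\le\Omega e^{-\Omega^2/2}M. \tag{13}$$
Put $\ell=\Omega^2/2$. By part 2, $\Omega\to\infty$ as $d\to\infty$.

## Appendix C: Two Analytic Functions

Consider a sequence of minimax rules and points $x_0\le0$, with $d=d(x_0)\to\infty$, and numbers $\omega\to\infty$. Move the origin to $x_0$. Put $p_1=g(0)(1-g(0))$, $p_2=M(0)$, $\varepsilon=\omega e^{-\omega^2/2}$, and
$$\frac{\omega_x^2}2=\frac{\omega^2}2+\beta x-\frac{\Lambda|x|}\omega-\frac{qx^2}{\omega^2},\qquad B(z)=\omega e^{-\omega_x^2/2+\omega_x|y|}. \tag{14}$$
Here $0\le\beta\le C\omega$, $0\le\Lambda\le4$ and $0\le q\to0$.

Fix $0<\eta\le1/10$, and let $\eta\omega\le\rho\le\min(\omega^{3/2},d/100)$. We call these data a *window* if $\ell(0)\le\omega^2/2+1$, if $|\omega_x/\omega-1|\le1/100$ for $|x|\le\rho$, and if
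$$\frac{|v(z)|}{p_1\omega}+\frac{|D(z)|}{p_2}\le CB(z)\qquad(|x|\le\rho,\ |y|\le\omega_x). \tag{15}$$
Throughout this appendix we work in a window. Write $Q=\{|x|<\rho/2,\ |y|<\eta\omega\}$ and $F^*(z)=\overline{F(\bar z)}$.

*1) Backgrounds.* Put
$$\bar\psi=\psi(0)+cz,\quad\bar b=c\cot\bar\psi,\quad\bar\gamma=\tfrac12(1-e^{c^2/2}\cos\bar\psi),\quad w=(\gamma-\bar\gamma)*f.$$
Then $w''+c^2w=v$. Both $|\bar\gamma|$ and $|\sin^2\bar\psi|$ are comparable to $p_1$ for $|z|\le3\rho$.

Call a quantity *negligible* if it is $O(e^{-0.48\omega^2})$. Integrate $E'+bE=v$ from an atom, and then integrate $\psi'-c=2E/\sin\psi$ from $0$. This shows that $E/p_1$, $w/p_1$, $w'/p_1$ and $b-\bar b$ are negligible on $[-\rho,\rho]$. Also $M\asymp p_2$ there, because $M'=-D-\hat bM$.

Integrating $w''+c^2w=v$ vertically bounds $|w|/p_1$ by $CB/\omega$ plus a negligible term, for $|y|\le\omega_x$. For all $y$, (8) gives $|w|\le Cp_1e^{y^2/2}$. In particular $w=o(p_1)$ in $Q$. So $E$ and $b$ are analytic there, with $b=O(1/d)$ and
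$$E=w'+O(|w|/d). \tag{16}$$

*2) Cauchy transforms.* For $F=\nu*f$ and $y>0$, Fubini's theorem gives
$$\mathcal CF(z):=\int_0^\infty F(z-is)f(s)\,ds=\frac1{2\pi i}\int\frac{e^{-(u-z)^2/2}}{u-z}\,\nu(du). \tag{17}$$
Let $V_1=\mathcal Cw$. Its boundary values satisfy $2\operatorname{Re}V_1=\gamma-\bar\gamma$. The function $e^{2\pi iV_1}$ is meromorphic, with a simple zero or pole at each threshold and no others.

The function $\mathcal CD$ is meromorphic and is imaginary on the real axis. Add to it
$$\frac i{2\pi}\sum_{|\theta_l|<\rho}\frac{\mu_l\,(b-\bar b)(\theta_l)}{z-\theta_l},$$
and call the sum $\mathcal D$. Its principal part at such an atom is
$$\frac{i\mu_l}{2\pi}\Big[\frac1{(z-\theta_l)^2}-\frac{\bar b(\theta_l)}{z-\theta_l}\Big].$$
Thus $\mathcal D\sin\bar\psi$ has no residues there. Hence
$$V_2'+\bar bV_2=-\mathcal D,\qquad V_2(2i\eta\omega)=0$$
defines a meromorphic function with simple poles of residue $i\mu_l/(2\pi)$. Moreover $V_2+V_2^*=-\bar\mu$, where $\bar\mu$ is a real multiple of $1/\sin\bar\psi$.

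For $0<y\le2\eta\omega$, split the first integral in (17) at $s=y$ and $s=y+\omega_x$. On the middle part use $B(z-is)f(s)\le\omega e^{-\omega_xy}f(s-\omega_x)$. On the first part use $y\le\omega_x/4$, and on the last use the bounds containing $e^{y^2/2}$. This bounds $|V_1|/p_1$ and $|\mathcal D|/(p_2\omega)$ by $C(1+y^{-2})e^{-\omega_xy}$. Integrating the equation for $V_2$ horizontally and then downward gives
$$|V_j(z)|\le Cp_j(1+y^{-2})e^{-\omega_xy}\qquad(j=1,2;\ z\in\overline Q,\ y>0). \tag{18}$$

Integrate $V_2(z)f(z)(1-4z^2/\rho^2)^2$ around the rectangle $|x|\le\rho/2$, $|y|\le1$. The residues give $-p_2(1+o(1))$. By (18) and reflection, the sides give $-\bar\mu(0)(1+o(1))+o(p_2)$. Thus $\bar\mu(0)\sim p_2$.

*3) Cancellation of poles.* Define
$$W_1=\frac{\sin\pi V_1\,\sin\pi(V_1+\bar\gamma)}{\sin^2\pi\bar\gamma},\quad W_2=\frac{V_2(V_2+\bar\mu)}{\bar\mu^2},\quad H_1=DW_1,\quad H_2=-EW_2. \tag{19}$$
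The numerator of $W_1$ equals $\frac12[\cos\pi\bar\gamma-\cos(2\pi V_1+\pi\bar\gamma)]$. So $W_1$ is meromorphic, with simple poles at the thresholds, where $D$ vanishes. The function $W_2$ has double poles at the atoms, where $E$ vanishes at least twice. Therefore $H_1$ and $H_2$ are analytic in $Q$.

On the real axis $2\pi V_1+\pi\bar\gamma$ has real part $\pi\gamma$, and $V_2+\bar\mu/2$ is imaginary. Hence $W_1\ge\frac14$ on pulses, $W_1\le-\frac14$ on gaps, and $W_2\le-\frac14$. It follows that
$$|D|\le4H_1,\qquad0\le E\le4H_2\qquad\text{on }Q\cap\mathbb R. \tag{20}$$

*4) Size of $H_j$.* Integrate $E'+bE=v$ from an atom within distance $C$ of $x$, and then vertically. With (18), this gives a constant $C_0$ such that
$$|E|\le Cp_1B,\qquad|W_j|\le Ce^{-\omega_x|y|}\qquad(z\in Q,\ |y|\ge C_0). \tag{21}$$
For $|y|\le C_0$ these bounds hold with an extra factor $e^{C\omega}$ for $E$, and $e^{C\omega}|y|^{-C}$ for $W_j$. For $W_1$ this uses $|V_1|\le C(1+|\log y|)$, which follows from (17).

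The logarithms of these factors have bounded mean on discs of radius $\eta\omega/5$. On such discs $\omega_x^2$ is affine up to $O(1)$. Subharmonicity of $\log|H_j|$ therefore yields
$$|H_1|/p_2+|H_2|/p_1\le C\omega e^{-\omega_x^2/2}\qquad(|x|\le\rho/4,\ |y|\le\eta\omega/2). \tag{22}$$

Finally, $\ell(0)\le\omega^2/2+1$ implies that $|D(0)|\ge p_2\varepsilon/C$ or $|v(0)|\ge p_1\omega\varepsilon/C$. In the second case, (15) and Cauchy's estimate show that $v$ keeps its sign and size on an interval of length $1/(C\omega)$. Then $E\ge p_1\varepsilon/C$ somewhere in that interval. In both cases (20) gives
$$\max_{|x|\le1/\omega}\big(H_1/p_2+H_2/p_1\big)\ge\varepsilon/C. \tag{23}$$

## Appendix D: Local Form of the Quantizer

**Lemma 2.** In the notation of (14), suppose that $\beta$ is bounded, $\omega^2\le Cd$, $\ell(0)\le\omega^2/2+1$, and $\ell(x)\ge\omega_x^2/2-1$ for $|x|\le2\omega^{3/2}$.

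(a) If $\beta=q=0$ and $\Lambda=4$, then along a subsequence
$$H_1(\omega\xi)/(p_2\varepsilon)\to h_1(\xi)=a_-e^{-\pi\xi}+a_0+a_+e^{\pi\xi},$$
where $a_\pm\ge0$, $|a_0|\le2\sqrt{a_-a_+}$, and $\max a_\pm$ exceeds an absolute positive constant.

(b) If $\Lambda=0$, then $\limsup\beta\omega\le\pi$.

We prove (a) here and finish (b) in Appendix E, passing to subsequences freely.

*1) Strip estimate.* Take $\rho=\omega^{3/2}$ and $\eta=1/10$. By (10), (11) and (13), $g\asymp p_1$ and $M\asymp p_2$ for $|x|\le2\rho$. Let $F$ be $v/(p_1\omega^2)$ or $D/(p_2\omega)$. Fix $|x_1|\le\rho$ and put $Y=\omega_{x_1}$.

On the rectangle $|x-x_1|\le\omega^{3/2}$, $0\le y\le Y$, we have $\log|F|\le C\omega^2$. On its top and bottom, respectively,
$$\log|F|\le Y^2/2+\chi(x),\qquad\log|F|\le-Y^2/2-\beta_1(x-x_1)+\chi(x),$$
for some $\beta_1$, with $\chi=C(1+(x-x_1)^2/\omega^2)$. Harmonic measure from $x_1+iy$ is symmetric about $x_1$ and decays exponentially on the scale $\omega$. So the linear term integrates to zero, the short sides contribute $o(1)$, and $\chi$ contributes $O(1)$. Thus $\log|F(x_1+iy)|\le-Y^2/2+Yy+C$. This is (15), so we have a window.

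*2) Limits.* Put $\alpha=\beta/\omega$, $\zeta=z/\omega=\xi+i\upsilon$, and
$$T=e^{-i\omega z-i\alpha(z-i\omega)^2/2},\qquad U=e^{i\omega z+i\alpha z^2/2},\qquad TU=e^{-\beta z+i\beta\omega/2}.$$
Let $\beta\to\beta_0$ and $e^{i\beta\omega/2}\to\tau$. By (15) and Montel's theorem, $v/(p_1\omega\varepsilon T)\to G_1$ and $D/(p_2\varepsilon T)\to G_2$ on $0<\upsilon<1$. Expanding $\omega_x$ gives
$$|G_j|\le C\exp\big(\Lambda|\xi|(1-\upsilon)-\beta_0^2\xi^2\upsilon/2\big). \tag{24}$$

Substitute $s=\omega+u$ in (17). The bounds used for (18) justify dominated convergence. For $0<\upsilon<\eta$, the functions $\mathcal Cv/(p_1\omega^2U)$ and $\mathcal D/(p_2\omega U)$ therefore tend to $G_j^*(\zeta-i)e^{\beta_0^2\zeta^2/2}$, with $j=1$ and $j=2$ respectively.

By Cauchy's estimate in $\zeta$, differentiation acts to leading order as $i\omega$ on $V_j$ and as $-i\omega$ on $E$. The differential equations for $E$, $V_1$ and $V_2$ now give
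$$\frac E{p_1\varepsilon T}\to iG_1,\quad\frac{V_1}{p_1U}\to-G_1^*(\zeta-i)e^{\beta_0^2\zeta^2/2},\quad\frac{V_2}{p_2U}\to iG_2^*(\zeta-i)e^{\beta_0^2\zeta^2/2}. \tag{25}$$

By (22), $H_1e^{\beta z}/(p_2\varepsilon)\to h_1$ and $H_2e^{\beta z}/(p_1\varepsilon)\to h_2$ on $|\upsilon|<\eta/2$. Both limits are nonnegative on $\mathbb R$, and $h_1(0)+h_2(0)\ge1/C$ by (23). Put $J(\zeta)=G_2(\zeta)G_1^*(\zeta-i)$. Then (19) and (25) give
$$h_1=-s_0\tau J(\zeta)e^{\beta_0^2\zeta^2/2},\qquad h_2=\tau J^*(\zeta-i)e^{\beta_0^2\zeta^2/2}, \tag{26}$$
where $s_0=\lim\pi p_1/\sin\pi\bar\gamma(0)\asymp1$.

Thus $J\not\equiv0$ extends across both edges of the unit strip, with $\tau J\le0$ on $\mathbb R$ and $\bar\tau J\ge0$ on $\mathbb R+i$. Repeated reflection makes $J$ entire. By (24), $|J|\le Ce^{\Lambda|\xi|-\beta_0^2\xi^2/2}$.

In case (a), $\tau=1$ and $J$ has period $2i$. Since $4<2\pi$, its Laurent series in $e^{\pi\zeta}$ has only the powers $-1,0,1$. The two sign conditions and (23) give the stated inequalities. We also obtain $s_0h_2=a_-e^{-\pi\xi}-a_0+a_+e^{\pi\xi}$, so $h_1h_2$ has at most one real zero.

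In case (b), Liouville's theorem makes $J$ a nonzero constant. Hence $\beta\to0$, and $h_1,h_2$ are positive constants.

*3) Phases.* In either case, fix a real $\xi$ with $h_1(\xi)h_2(\xi)\ne0$. The functions
$$\Theta_1=\frac{\sin\pi V_1}{\sin\pi(V_1+\bar\gamma)},\qquad\Theta_2=\frac{V_2}{V_2+\bar\mu}$$
are meromorphic and have modulus one on the real axis. They satisfy
$$\Theta_1+\Theta_1^{-1}=2\cos\pi\bar\gamma+D/H_1,\qquad\Theta_2+\Theta_2^{-1}=2-E/H_2.$$
For small fixed $r$, the right sides are analytic on $|z-\omega\xi|\le4r\omega$. So $\Theta_j=e^{i\Phi_j}$ there, with $\Phi_j$ analytic and real on the axis.

By (18), (21) and these identities, the harmonic function $\log|\Theta_j/U|$ is $O(1)$ for $|y|\ge C_0$ and $O(\omega)$ for $|y|\le C_0$. The area mean value property makes it $O(1)$ on the concentric disc of radius $3r\omega$. On the disc of radius $2r\omega$ we conclude that
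$$D=2H_1(\cos\Phi_1-\cos\pi\bar\gamma),\qquad E=2H_2(1-\cos\Phi_2),\qquad\Phi_j'=\omega+o(1). \tag{27}$$
The pulses there are the intervals $|\Phi_1-2\pi m|<\pi\bar\gamma$, $m\in\mathbb Z$. Inverting the definitions gives, for $y>0$,
$$V_1=\sum_{n\ge1}\frac{\sin n\pi\bar\gamma}{n\pi}\,\Theta_1^n,\qquad V_2=\frac{\bar\mu\,\Theta_2}{1-\Theta_2}. \tag{28}$$
In particular, the atoms there are the points with $\Phi_2\in2\pi\mathbb Z$, and their masses are $2\pi\bar\mu/\Phi_2'$.

## Appendix E: Proof of Lemma 2(b)

We construct two paths whose displacements add up to $\beta$, and then bound this sum by counting sign intervals.

*1) Two flows.* For $0<t\le1$, write $g_t=\gamma*f_t=\frac12(1-R_t\cos\psi_t)$, where $R_t=e^{c^2(1-t)/2}$. The heat equation shows that $e=\psi_t'-c$ satisfies
$$\partial_te=\tfrac12e''+\tfrac12\big((\psi_t'+c)\cot\psi_t\cdot e\big)'.$$
This is a linear parabolic equation for $e$. Define
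$$E_t=\tfrac12R_te\sin\psi_t=g_t'-c\sqrt{R_t^2/4-(g_t-1/2)^2},\qquad D_t=-(\mu'+b\mu)*f_t.$$
With $w_t=(\gamma-\bar\gamma)*f_t$, we have $E_t=w_t'+O(|w_t|/d)$ for $|x|\le1$.

We use Sturm's principle (cf. [16]) in the following form. Let $F$ solve a linear parabolic equation with smooth coefficients on $\mathbb R\times[t_0,1]$, and have no zeros for large $|x|$. Then every component of $\{F>0\}$ reaches $t=t_0$. Also, two points on $t=1$ separated by a zero lie in different components. Both facts follow from the maximum principle, applied to a bounded component or to the region enclosed by a connecting curve. Since disjoint crossing curves keep their order, we obtain:

> If a path in $\{F>0\}$ joins the $m$th positive interval from the left at time $t_0$ to the $l$th at time $1$, then $l\le m$.

This applies to $-D_t$ and to $e$. For the latter, $\psi_t'\to0$ as $|x|\to\infty$, because $\gamma$ has finitely many jumps.

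Fix the quantizer and let $t\to0$. The function $D_t$ has at most $2k-1$ zeros and has signs $\mp$ at $\theta_l\mp\sqrt t$. So $\{D_t<0\}$ has exactly $k$ intervals, and the $l$th contains $\theta_l-\sqrt t$.

The square root in $E_t$ stays bounded above and away from zero. Thus $\{E_t\ge0\}$ shrinks to the upward jumps $x_*$ of $\gamma$. At a zero of $E_t$ near $x_*$ we have $g_t'\asymp1$ and $|x-x_*|\ge\sqrt t$. Hence $E_t'=(x_*-x)g_t'/t+O(1)$ has the sign of $x_*-x$. So $\{E_t>0\}$ has exactly one interval at each upward jump.

*2) Two paths.* Apply (27) at $\xi=0$. The limits of $\Theta_1/U$ and $\Theta_2/U$ are $-s_0G_1^*(\zeta-i)$ and $iG_2^*(\zeta-i)$. Since $J$ is a nonzero constant, each $G_j$ extends continuously and without zeros to the segment $[0,i]$. Put
$$\Gamma_1(t)=iG_1(i-it),\qquad\Gamma_2(t)=-G_2(i-it),\qquad\omega x_j(t)=\beta\omega t^2/2+\arg\Gamma_j(t),$$
using continuous arguments. Any choice of branches that keeps the paths in $[-1,1]$ is allowed. Constancy of $J$ gives
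$$x_1(1)-x_1(0)+x_2(1)-x_2(0)=\beta. \tag{29}$$
Substitution and (26) give
$$\Theta_j(x_j(0))\to-i,\qquad\Theta_2(x_1(1))\to-1,\qquad\Theta_1(x_2(1))\to-1. \tag{30}$$

Put $F_t^1=E_t/p_1$ and $F_t^2=-D_t/p_2$. We claim that for fixed large $L_0$, uniformly for $|x|\le1$ and $L_0/\omega^2\le t\le1$,
$$F_t^j(x)\ge2\omega e^{-\omega^2t/2}\Big\{\operatorname{Re}\big[\Gamma_j(t)e^{-i\omega x+i\beta\omega t^2/2}\big]-CL_0^{-1/2}-o(1)\Big\}. \tag{31}$$

First let $t\ge r/2$. For $F=w,w',D$, use the backward formula $F_t(x)=\int F(x+is)f_{1-t}(s)\,ds$. By (20) and (22), $w$ and $w'$ are $O(p_1\varepsilon)$ on $[-1,1]$. Vertical integration and (8), (12), (15) then bound each of $|w|/p_1$, $|w'|/p_1$ and $|D|/p_2$ at $x+is$ by
$$C\varepsilon(1+|s|/\omega)\exp\big(\omega|s|+(|s|-\omega)_+^2/2\big).$$
The integral therefore concentrates at $s=\pm\omega(1-t)$, and the term $w_t/d$ is absorbed in the error.

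For $t\le1-r/2$, insert $w'/(p_1\varepsilon T)\to iG_1$, obtained by the same vertical integration, and $D/(p_2\varepsilon T)\to G_2$. Since $\beta\to0$, Gaussian integration gives (31). For $t\ge1-r/2$, insert (16) and (27) and integrate term by term. The oscillating terms give the same expression. The remaining terms contribute $2\varepsilon(h_2+o(1))$ and $2\varepsilon(h_1\cos\pi\bar\gamma(0)+o(1))$. Both are at least $-o(\varepsilon)$, because $\bar\gamma(0)\le\frac12+o(1)$.

Now let $t\le r/2$. Locally, $\gamma-\bar\gamma$ and $\mu-\bar\mu$ are the boundary values of $2\operatorname{Re}V_j$. Also $\bar\mu'+\bar b\bar\mu=0$, and $b-\bar b$ is negligible. Cut the convolutions defining $w_t$ and $D_t$ near $\pm r\omega$, at points where $\Theta_j=-1$, and raise the contour to height $\omega t$. The tails and the vertical sides are exponentially smaller than $p_je^{-\omega^2t/2}$. On the new contour, (28) equals its first term in $\Theta_j$ up to a relative error $O(e^{-L_0/2})$. Finally,
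$$f_t'(-u-i\omega t)=(i\omega+u/t)\,f_t(u)\,e^{-i\omega u+\omega^2t/2}.$$
The term $i\omega$ gives the main term of (31), and $u/t$ gives a relative error $O(L_0^{-1/2})$. This proves (31). For large $L_0$ it shows that $F_t^j(x_j(t))>0$.

*3) Small times.* Fix a small $\delta>0$ and consider $\delta\le\omega^2t\le L_0$. In the variable $\Phi_j$, the measures $\gamma/p_1$ and $\mu/p_2$ tend to periodic pulse trains or combs centered on $2\pi\mathbb Z$. Their heat evolutions have positive derivative on $(-\pi,0)$ modulo $2\pi$. This derivative is the limit of $F_t^j/\omega$. By (30), the paths therefore stay positive down to $t=\delta/\omega^2$.

Let $x_*$ be the upward jump, or the atom, of the period in which the path starts. Move horizontally to $x_*-\sqrt t$, which lies in the same half-period, and follow that curve as $t\to0$. Along it the adjacent pulse or atom dominates all the others. For the atom this gives $D_t<0$. For the pulse, put $s=\min(1,p_1/(\omega\sqrt t))\ge p_1$. Then $g_t\asymp s$ and $g_t'\asymp s/\sqrt t\gg c\sqrt s$, so $E_t>0$.

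*4) Counting.* Normalize the phases so that $\Phi_1=2\pi m$ in the $m$th pulse from the left and $\Phi_2=2\pi l$ at $\theta_l$. By (30), up to $o(1)$, path 1 runs from $\Phi_1=2\pi m-\pi/2$ to $\Phi_2=2\pi l+\pi$ for some $m,l$. Choose the branch of path 2 that starts at $\Phi_2=2\pi l-\pi/2$. It ends at $\Phi_1=2\pi m'-\pi$, in the $m'$th gap. Then (27) and (29) give
$$\beta\omega=\pi+2\pi(m'-m)+o(1).$$
Between any two consecutive atoms there is a positive interval of $E$, so Sturm's principle gives $l\le m$. Every gap contains a negative interval of $D$, so $m'\le l$. Hence $\beta\omega\le\pi+o(1)$. ∎

## Appendix F: Proof of Theorem 1

*1) Growth near an end.* Place the left end at $0$ and let $A\to\infty$. By Appendix B, along a subsequence $e^{-\ell}$ converges locally uniformly on $[d_*,\infty)$. The limit defines $\ell_\infty=\Omega_\infty^2/2$, which is finite on a dense set. We claim that
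$$\liminf_{x\to\infty}\Omega_\infty(x)^3/x\le3\pi. \tag{32}$$
Suppose not. We find points $x_0\to\infty$ where a smooth function $\mathcal L$ touches $\ell_\infty$ from below, and put $\omega=\Omega_\infty(x_0)$ and $\beta=\mathcal L'(x_0)$. For each such point we take $A$ so large that the inequalities hold for $\ell$, within $1$, on the bounded interval needed. There are three cases.

*Case 1: $\liminf\ell_\infty/x^s\in(0,\infty)$ for $s=2/3$ or $s=1$.* Let $x_n$ realize this lower limit. Minimize
$$\log(\ell_\infty(x)/x^s)+e_n\log^2(x/x_n)$$
on $[x_n/4,4x_n]$, with $e_n\to0$ slowly enough that the minimizer satisfies $x_0\sim x_n$. Then $\mathcal L$ is a multiple of $x^se^{-e_n\log^2(x/x_n)}$.

*Case 2: $\ell_\infty/x^{2/3}\to\infty$, and $\ell_\infty(x_n)=o(x_n)$ for some $x_n\to\infty$.* Put $\chi(u)=u^{5/3}/(1+u)\le u$, and minimize $\ell_\infty(x)/\chi(x/x_n)$ over $x\ge d_*$. The minimum is $o(x_n)$, so $x_0\to\infty$ and $\ell_\infty(x_0)=o(x_0)$. Here $\mathcal L$ is a multiple of $\chi(x/x_n)$.

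In both cases $\beta$ is bounded, $\omega^2\le Cx_0$, and $\omega^2\mathcal L''\to0$ on $[x_0/2,2x_0]$. So Lemma 2(b) applies. But $\beta\omega\ge(\frac13-o(1))\,\omega^3/x_0$, whose lower limit exceeds $\pi$. This is a contradiction.

*Case 3: $\ell_\infty/x\to\infty$.* Let $\beta\to\infty$, and let $x_0$ minimize $\ell_\infty-\beta x$. Then $x_0\to\infty$ and $\mathcal L=\omega^2/2+\beta(x-x_0)$. We have $\mathcal L\le C$ for $x\le d_*$, so $\omega^2\le C+2\beta x_0$.

By (11) and (13), $|(\log M)'|\le C/x$ from $d_*$ up to any prescribed bound, once $A$ is large. Let $\varrho(x)$ be the larger of $(1+|x|)/x_0$ and its reciprocal. Appendix B then gives $g+c^2\le C\varrho^Cp_1$ and $M\le C\varrho^Cp_2$ for all real $x$ below that bound. On the same range,
$$|v|\le C\varrho^Cp_1(1+\mathcal L_+)e^{-\mathcal L},\qquad|D|\le C\varrho^Cp_2(1+\mathcal L_+)^{1/2}e^{-\mathcal L}.$$

On the disc $|z-x_0|\le\delta\beta$, the logarithms of $|v|/p_1$ and $|D|/p_2$ are at most $\delta^2\beta^2/2+C\log\beta$. On the outer half of its right radius they are at most $-\delta\beta^2/4+C\log\beta$. At the center one of them is at least $-\omega^2/2-1$. For small fixed $\delta$, the two-constants theorem gives $\beta\le C\omega$. Hence also $\omega\le Cx_0$.

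Choose a small fixed $\eta$, and take $\rho=\eta\omega$ and $\Lambda=q=0$. The strip estimate of Appendix D applies with $\chi=C(1+\log\varrho+|x-x_1|/\omega)$. Its integral against harmonic measure is bounded, because $\omega\le Cx_0$. So we have a window.

Now $\partial_x^2\omega_x=-\beta^2/\omega_x^3$. At points within $\eta\omega/4$ of $x_0$ with $|y|\ge\eta\omega/8$, average $\log|D|$ and $\log|E|$ over discs of radius $\eta\omega/16$. Concavity of $\omega_x$ improves their bounds in (15) and (21) by a factor $e^{-\beta^2/C}$. These points fill a fixed fraction of the discs used to prove (22) near $x_0$. So (22) improves there by such a factor too. As $\beta\to\infty$ this contradicts (23), and (32) follows.

*2) The frequency profile.* Return to $[-A,A]$ and define the Lipschitz envelope
$$P(x)=\min_{d(u)\ge d_*}\big(\Omega(u)^3+10|x-u|\big).$$
Appendix B gives $P\le C+10d$. Let $d(x)\to\infty$, and let $x'$ attain the minimum. Between $x'$ and $x$ we have $\Omega(u)^3\ge10|u-x'|$. Since $10>3\pi$, (32) forces $d(x')\to\infty$.

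Put $\omega=\Omega(x')$. Then $P(x')=\omega^3$ and $\Omega(x'+u)^3\ge\omega^3-10|u|$. So Lemma 2(a) applies at $x'$, after reflection if necessary. Wherever $h_1(\xi)h_2(\xi)\ne0$, (27) provides a point within $o(1)$ of $x'+\xi\omega$ at which $|D|\ge H_1$. By (13),
$$\limsup\frac{P(x'+\xi\omega)-P(x')}{3\omega}\le C-\log h_1(\xi).$$
The maximum of $h_1$ on $[\xi-1,\xi+1]$ is at least $a_\pm e^{\pm\pi\xi}/C$, by equivalence of norms in dimension three. Since $P$ is Lipschitz, we obtain, for both signs and all $\xi$,
$$\limsup\frac{P(x'+\xi\omega)-P(x')}{3\omega}\le C-\log a_\pm\mp\pi\xi. \tag{33}$$
One of $a_\pm$ is at least $1/C$, while $P$ rises at rate $10$ from $x'$ to $x$. Hence $|x-x'|\le C\omega$. The constants here are absolute.

Every sequence with $d(x)\to\infty$ has such a subsequence. So for each $R$, and all $x$ with $d(x)$ large enough in terms of $R$, there is a sign $s(x)$ such that
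$$P(x+u)-P(x)\le3\pi s(x)u+CP(x)^{1/3}\qquad(|u|\le2RP(x)^{1/3}).$$
Cross this region in steps $x_{n+1}=x_n+RP(x_n)^{1/3}$. The mean slope $\Delta_n$ of $P$ on a step satisfies
$$3\pi s(x_{n+1})-C/R\le\Delta_n\le3\pi s(x_n)+C/R.$$
For large $R$ the signs are therefore nonincreasing. Apart from at most one step, the slopes are first $3\pi+O(1/R)$ and then $-3\pi+O(1/R)$. At both ends of the region $P$ is bounded in terms of $R$. So the sign changes within $O(A/R)$ of the origin. Letting $R\to\infty$ gives
$$P(x)\sim3\pi d(x)\qquad\text{as }d(x)\to\infty. \tag{34}$$

*3) Conclusions.* By (20) and (22), $E(x)\le Cp_1\varepsilon$. Hence $\psi'(x)/c-1\le Cd\,\omega e^{-\omega^2/2}$. Together with (34), this proves (c).

If $x/A$ is negative and stays away from $0$, then $P$ increases along the steps near $x$. Letting $\xi\to+\infty$ in (33) forces $a_+=0$, and hence $a_0=0$. Thus $h_1h_2$ has no zeros, and (27) holds at $x$. Since $\bar\gamma\sim g(x)\sim\gamma_0(x/A)$ by (9) and (10), this proves (b). Reflection covers positive $x$.

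For (a), take any $x$ with $d(x)\to\infty$. By (27), thresholds have density $(1+o(1))\omega/\pi$ in $[x,x+\omega]$, except within $\delta\omega$ of a possible zero of $h_1h_2$. Apply Jensen's formula, centered at a neighboring real point where $|D|\ge p_2\varepsilon/C_\delta$. By (15), the excluded interval contains at most $C\delta\omega^2+O_\delta(1)$ zeros. As $\delta$ is arbitrary, $[x,x+\omega]$ contains $(1+o(1))\omega^2/\pi$ thresholds. Summing, and using Appendix B at the ends,
$$K\sim\frac2\pi\int_0^A(3\pi u)^{1/3}\,du=\Big(\frac{81}{8\pi^2}\Big)^{1/3}A^{4/3}.\qquad∎$$

## Appendix G: Proof of Theorem 2

Put $\kappa(A)=\pi/(2c)-A$, which lies in $[1,4]$ by (9). Then $\phi=(4/\pi^2)(1+\kappa(A)/A)^2$. Let $L=\log^2A$. We prove that
$$\kappa(\tilde A)\le\kappa(A)+CA^{-2}L^4\qquad(A/2\le\tilde A\le2A), \tag{35}$$
using an antisymmetric rule for $\tilde A$. Applying (35) in both directions and summing over dyadic scales gives the limit $\kappa$ and the error term. Taking $\tilde A=A$ gives the antisymmetric statement.

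Call a quantity *tiny* if it is $O(A^{-n})$ for every $n$. Place the left end at $0$, and write $S_{c,k}=\frac12(1-e^{c^2/2}\cos c(x+k))$. By Theorem 1(c), $\psi=c(x+k)+O(e^{-L^{2/3}})$ on $[L,2A-L]$ for some $k$. After a reflection we may assume $0\le k\le\kappa(A)$.

Let $\gamma^\circ$ and $S^\circ$ be the averages of $\gamma$ and $S_{c,k}$ over $[x-c,x+c]$, and put $\nu=\gamma^\circ-S^\circ$. The two-constants theorem in a rectangle of height $L^{1/3}$ shows that $\nu*f$ is tiny for $2L\le x\le8L$ and $|y|\le L^{1/3}/2$. By the backward formula, $\nu*f_{1/2}$ is tiny on $[2L,8L]$. For $\chi(x)=\int_{-\infty}^{4.5L}f(x-a)\,da$ we have
$$(\chi\nu)*f(x)=\int_{-\infty}^{4.5L}f_2(x-a)\,(\nu*f_{1/2})\Big(\frac{x+a}2\Big)\,da.$$
So this function and its derivative are tiny for $x\ge4L$.

Set
$$\delta=c^2L^3,\quad\tilde k=k+3L\delta,\quad\tilde c=\frac\pi{2(\tilde A+\tilde k)},\quad\lambda=(1+\delta)\frac{\tilde c^2}{c^2},\quad\tilde S=S_{\tilde c,\tilde k}.$$
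Define $\tilde\gamma=\chi\lambda\gamma^\circ+(1-\chi)\tilde S$ for $x\le\tilde A$, and continue it antisymmetrically about $\tilde A$. For $x\le8L$ we have $\gamma^\circ\le Cg/c\le CcL^2$. Clipping $\tilde\gamma$ to $[0,1]$ therefore changes it by a tiny amount.

On $[0,4L]$, the functions $\tilde g$ and $\tilde g'$ equal $\lambda g$ and $\lambda g'$ up to relative errors $O(c^2L)$. Hence
$$\tilde\psi'\ge\tilde c\sqrt{1+\delta}\,(1-O(c^2L^2))\ge\tilde c.$$

On $[4L,\tilde A]$ we have $\tilde g=\tilde S*f-(\chi\Delta)*f$ up to a tiny error in $C^1$, where $\Delta=\tilde S-\lambda S^\circ$. On $[3.5L,5.5L]$, Taylor expansion gives
$$\Delta=\tfrac14\tilde c^2\delta\,(6Lx-x^2+O(L)),\qquad\Delta'=\tfrac14\tilde c^2\delta\,(6L-2x+O(1)).$$
So $\chi\Delta$ is positive and decreasing on that interval, and the rest of the line contributes a tiny amount. Up to tiny errors, $\tilde g\le\tilde S*f\le\frac12$ and $\tilde g'\ge(\tilde S*f)'$. Thus $\tilde\psi'\ge\tilde c$ up to a tiny error, which proves (35). ∎

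## Appendix H: Proof of Proposition 1

Work in the original units, with $g=\sin^2(\psi/2)$. The noise density is $e^{-|u|/s}/(2s)$, so $|g'|\le\min(g,1-g)/s$. Suppose that $\psi'\ge c_1>0$ on $[-1,1]$. At the two endpoints this gives $\psi(-1)\ge2\arctan(sc_1)$ and $\pi-\psi(1)\ge2\arctan(sc_1)$. Therefore
$$2c_1+4\arctan(sc_1)\le\pi,$$
so $c_1\le c$. Equality forces $g=\frac12(1+\sin c\theta)$ on $[-1,1]$. Since $\gamma=g-s^2g''$ almost everywhere, it also forces the stated formula.

Conversely, extend this $g$ by $g(-1)e^{(\theta+1)/s}$ on the left, and antisymmetrically on the right. The equation for $c$ makes the extension $C^1$. It is then the bounded solution of $g-s^2g''=\gamma$ for the stated rule. That rule takes values in $[0,1]$, because $(1+s^2c^2)\sin c=1-s^2c^2$. ∎
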